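# Sample-Efficient RL in Factored Linear and Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Reinforcement Learning (RL) in Markov Decision Processes (MDPs) whose state has $m$ coordinates, each drawn independently from a linear kernel of dimension $d_i$. Such a process is a linear MDP of dimension $\prod_i d_i$. Earlier guarantees avoid this product only under further assumptions, such as finite coordinates, a finite class of transition models, or exploratory data. We show that the statistical cost is governed by the sum $D=\sum_i d_i$, with no assumption on the unknown next-state measures. For known features, returns in $[0,1]$, horizon $H$ and $A$ actions, our algorithm has regret $O(H^2\sqrt{DK\log A})$ over $K$ episodes. A lower bound shows that the dependence on $D$, $K$ and $A$ cannot be improved in general. When each feature is only known to lie in a class $\Phi$ and reads at most $L$ coordinates, a second algorithm finds an $\epsilon$-optimal policy from $\tilde O(m^5H^6\tilde A d^{2L+3}\log^2|\Phi|/\epsilon^2)$ episodes, where $d$ and $\tilde A$ are the local dimension and the number of local actions. In that setting $\Omega(d^L/\epsilon^2)$ episodes are necessary. Our results concern sample complexity, not running time.

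## 1 Introduction

Power grids, production lines and vehicle fleets consist of many interacting parts, each with a rich state of its own. RL theory treats these two sources of size separately. Factored MDPs (Kearns and Koller, 1999) allow many parts, provided each takes few values. Linear MDPs (Jin et al., 2020) allow infinitely many states, provided the whole transition kernel has small rank. Their natural combination is the **factored linear MDP**,

$$P_h(s'\mid s,a)=\prod_{i=1}^m\big\langle\phi_{h,i}(s,a),\psi_{h,i}(s'[i])\big\rangle,\qquad \phi_{h,i}(s,a)\in\mathbb R^{d_i}. \tag{1}$$

The closest works are Ni et al. (2022) and Ren et al. (2024). Ni et al. learn a local version of (1) with sample complexity polynomial in $m$, but their maximum likelihood step needs a finite class containing every $\psi_{h,i}$. Ren et al. point out that (1) leads to tensor features of dimension $d^m$, and ask for methods that scale with both the size of the network and the size of the local spaces. They truncate to graph neighborhoods, and their bounds depend on how well conditioned the sampled features are. To our knowledge, the basic exploration question has remained open, even for known features:

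> *Can (1) be learned online from a number of episodes polynomial in $m$ and the $d_i$, when nothing is known about the measures $\psi_{h,i}$?*

Both standard approaches are blocked. Value-based methods face Bellman backups that fill a space of dimension $\prod_i d_i$. Model-based methods need the model class to have finite metric entropy, which already fails for one rank-one factor on a continuous space.

Our starting point is an idea that Zhao et al. (2023) use to optimize Conditional Value at Risk (CVaR) in low-rank MDPs. They plan on states augmented with a budget. The augmented process need not have low rank, yet a bonus built from the original features suffices, because the budget changes only *which function* is integrated against the unknown kernel. Their planner then treats the next state and the reward, two independent factors, by tensoring their features.

We observe that augmentation can replace this tensor product. Draw the coordinates of the next state one at a time, and keep those already drawn in the augmented state. Each draw then involves a single kernel of dimension $d_i$. The remaining difficulty is that augmented value functions have no useful covering number, and we have no likelihood guarantee to fall back on.

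**Contributions.** First, we answer the question affirmatively with *PROBE* (**PRO**duct regression with **B**udgeted **E**xploration). Its regret is $O(H^2\sqrt{DK\log A})$, where $D=\sum_i d_i$. The features may depend on the entire state and action, and we assume no norm bounds, coverage or decay of correlations. We also prove a lower bound of order $\sqrt{DK\log A}$.

Second, we handle unknown local features with *NEST* (**NE**sted regression with **S**elf-generated **T**ests). It needs a class for $\phi$ but none for $\psi$. Its sample complexity is polynomial in $m$ and exponential only in the scope size $L$, which we show is unavoidable.

## 2 Related Work

**Factored MDPs.** Regret bounds for finite coordinates were proved by Osband and Van Roy (2014) and sharpened by Tian et al. (2020) and Chen et al. (2021), who decompose the estimation error factor by factor. Sun et al. (2019) show that value-based algorithms, in a precise sense, can need exponentially many samples in this setting. Misra et al. (2021) allow rich observations that decode to a finite factored latent state. The measures in (1) may be signed, and no such latent state is assumed.

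**Linear and low-rank MDPs.** The nearly minimax algorithm of He et al. (2023), applied to (1), has a regret bound proportional to $\prod_i d_i$. Representation learning under a global rank bound has been studied with a model class (Uehara et al., 2022; Zhao et al., 2023) and with a feature class alone (Modi et al., 2021; Mhammedi et al., 2023). These bounds are also exponential in $m$ for (1).

**Tools from earlier work.** Our one-step estimator is a signed-weight version of a multi-sample U-statistic, or product-form estimator (Kuntz et al., 2022). Its recursive use resembles sparse sampling (Kearns et al., 2002). PROBE's update is mirror ascent with conditional relative entropy (Neu et al., 2017). Bonuses of the order of the variance come from adversarial learning (Auer et al., 2002; Luo et al., 2021). NEST combines optimism over a version space (Jiang et al., 2017) with regression tests for features (Modi et al., 2021). Its analysis uses the swapping argument for barycentric spanners (Awerbuch and Kleinberg, 2008), which Mhammedi et al. (2023) brought to low-rank MDPs.

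## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The map $\mathrm{Clip}_I$ projects onto the interval $I$, and $\tilde O$ omits polylogarithmic factors. All given functions are measurable. Appendix A lists the recurring symbols.

### 3.1 Factored Linear Episodic MDP

The state space $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ is a product of arbitrary measurable spaces. The action set $\mathcal A$ has finite size $A\ge2$. An episode starts at a fixed $s_1$ and produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. We write $z_h=(s_1,a_1,\dots,s_h)$ for the history and $x_h=(s_h,a_h)$. Policies may depend on the history.

**Definition 3.1 (Factored linear MDP).** Given $(z_h,a_h)$, the coordinates of $s_{h+1}$ are independent, and $s_{h+1}[i]$ has law
$$P_{h,i}(\cdot\mid x_h)=\langle\phi^*_{h,i}(x_h),\psi^*_{h,i}(\cdot)\rangle.$$
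Here $\phi^*_{h,i}:\mathcal S\times\mathcal A\to\mathbb R^{d_i}$, and $\psi^*_{h,i}$ is an unknown vector of $d_i$ finite signed measures on $\mathcal S_i$. We set $D=\sum_i d_i$.

For a kernel $P$, we write $Pg(x)=\int g(y)P(dy\mid x)$.

**Goal metric.** The return is a known function $R(\tau)\in[0,1]$. The main example is $R=\frac1H\sum_h r_h(s_h,a_h)$, but we never use additivity. Let $J(\pi)=\mathbb E_\pi R$, let $\pi^*$ maximize $J$, and put $J^*=J(\pi^*)$. The regret $\mathrm{Reg}(K)$ is the sum of $J^*-J(\pi)$ over the policies played in $K$ episodes.

Unknown stochastic rewards in $[0,1]$ fit this model if their mean is linear in a known $d_r$-dimensional feature and they are conditionally independent of the next state. The learner rounds each reward to a random bit with the same mean. This bit is one more coordinate, of dimension $d_r+1$.

### 3.2 Regression Weights

Fix a feature map $\phi$ and inputs $x^1,\dots,x^n$. For a query $x$, let $w(x)\in\mathbb R^n$ be the minimum-norm solution of
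$$\sum_t w_t\,\phi(x^t)=\phi(x),$$
and let $u(x)=\|w(x)\|_2$. If there is no solution, set $w(x)=0$ and $u(x)=\infty$. These are the least-squares weights, and $u$ is the usual elliptical width without regularization. If $\phi=\phi^*_{h,i}$ and $u(x)<\infty$, then
$$\sum_t w_t(x)\,P_{h,i}g(x^t)=P_{h,i}g(x)\quad\text{for every bounded }g:\mathcal S_i\to\mathbb R. \tag{2}$$
The weights do not depend on $g$, so one dataset serves every augmented state.

## 4 Algorithm

In this section the features are known. Each iteration of PROBE collects a batch with the current policy, estimates the factors separately, and updates the policy by soft value iteration on histories.

### 4.1 Data Collection

Iteration $k$ plays $\pi^k$ for $Hn$ episodes, split into $H$ groups of size $n$. From group $h$ we keep only the step-$h$ transitions $(x_h^t,y_h^t)_{t\in[n]}$, where $y_h^t$ is the next state. Given all the inputs $x^t_h$, the variables $y_h^t[i]$ are independent across $(h,t,i)$. Earlier batches affect the iteration only through $\pi^k$.

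### 4.2 Product Regression and Budgeted Value Iteration

**Product regression.** Let $w_{h,i}$ and $u_{h,i}$ be the weights and widths of $\phi^*_{h,i}$ on the inputs of group $h$. For $g:\mathcal S\to\mathbb R$, define
$$\widehat P_hg(x)=\sum_{t_1,\dots,t_m\in[n]}\Big(\prod_{i=1}^m w_{h,i,t_i}(x)\Big)\,g\big(y_h^{t_1}[1],\dots,y_h^{t_m}[m]\big). \tag{3}$$
Thus $g$ is evaluated at states assembled from different episodes. When $\sum_iu_{h,i}(x)^2$ is small, this estimate is unbiased and its variance is at most of the order of that sum (Lemma B.3).

**Uncertainty budget.** Define the bonus and its running total by
$$b_h(x)=5H\sum_{i=1}^m u_{h,i}(x)^2,\qquad B_h=\sum_{l\le h}b_l(x_l).$$
Each trajectory has a budget of $1$. Once it is exceeded, we stop estimating and assign the optimistic value $2$.

**Value iteration.** Let $\eta=1/6$ and $M_h=2+(H+1-h)/H$. Set $V_{H+1}(\tau)=R(\tau)+B_H$ if $B_H\le1$, and $V_{H+1}(\tau)=2$ otherwise. For $h=H,\dots,1$, set
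$$Q_h(z_h,a_h)=\begin{cases}\mathrm{Clip}_{[-M_h,M_h]}\Big(\widehat P_h\big[V_{h+1}(z_h,a_h,\cdot)\big](x_h)\Big),&B_h\le1,\\ 2,&B_h>1,\end{cases} \tag{4}$$
$$V_h(z_h)=\frac1\eta\log\sum_a\pi^k(a\mid z_h)\,e^{\eta Q_h(z_h,a)}. \tag{5}$$
These functions are evaluated on demand by a finite recursion.

**Algorithm 1 (PROBE).** Start from the uniform policy $\pi^1$. For $k=1,2,\dots$, until $K$ episodes have been played:

1. Play $\pi^k$ for $Hn$ episodes and form the $H$ datasets.
2. Define $Q_h$ and $V_h$ by (3)–(5).
3. Set $\pi^{k+1}(a\mid z_h)=\pi^k(a\mid z_h)\exp\big(\eta(Q_h(z_h,a)-V_h(z_h))\big)$.

### 4.3 Main Results

**Theorem 4.1.** *Fix $\delta\in(0,1)$. Let $\Lambda=H\log A+2\log(2/\delta)$ and $n=\lceil2\sqrt{HDK/\Lambda}\rceil$. In every factored linear MDP, with probability at least $1-\delta$, PROBE satisfies*
$$\mathrm{Reg}(K)\le39\sqrt{H^3DK\Lambda}.$$
*The same bound holds for the expected regret. In particular, the uniform mixture of the policies played is $\epsilon$-optimal with probability $1-\delta$ after $O(H^3D\Lambda/\epsilon^2)$ episodes.*

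For $m$ agents with $d$ features and $\tilde A$ actions each, the regret is $O(H^2m\sqrt{dK\log\tilde A})$ at constant $\delta$. The tensor reduction gives a bound proportional to $d^m\sqrt K$.

For a tabular factored MDP, $D$ is the total number of parent configurations. There our bound holds for every $K$ and has no separate dependence on $|\mathcal S_i|$, although Tian et al. (2020) and Chen et al. (2021) have better dependence on $H$.

**Theorem 4.2.** *Let $H\ge2$, $q=\lfloor\log_2A\rfloor$, $d_1=\dots=d_m\ge q+2$ and $K\ge qD$. There are known features and a terminal reward such that every algorithm has expected regret at least $\sqrt{qDK}/28$ on some factored linear MDP with these features.*

For each fixed horizon, the minimax regret in this range is therefore $\Theta(\sqrt{DK\log A})$, with no logarithmic gap. Both proofs are in Appendix B.

## 5 Representation Learning: NEST

We now let the features be unknown, and adopt the locality condition of Ni et al. (2022).

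**Assumption 5.1.** Either $\mathcal A=\prod_i\mathcal A_i$ and $a[i]$ is the $i$-th component of $a$, or $\mathcal A_i=\mathcal A$ and $a[i]=a$ for all $i$. In both cases $|\mathcal A_i|\le\tilde A$. For each $i$, the learner knows a scope $Z_i\subseteq[m]$ with $1\le|Z_i|\le L$. It also knows a finite class $\Phi_i$ of $\mathbb R^d$-valued functions of $(s[Z_i],a[i])$ that contains every $\phi^*_{h,i}$. We write $|\Phi|=\max_i|\Phi_i|$.

With wrong features, the biases in (3) could multiply. We therefore integrate one coordinate at a time and clip after each.

Number the *nodes* $j=(h,i)$ lexicographically from $1$ to $N=mH$. The augmented state at node $j$ is
$$\zeta_j=(z_h,a_h,s_{h+1}[1],\dots,s_{h+1}[i-1]).$$
NEST keeps a set $\mathcal G_j$ of test functions $\mathcal S_i\to[0,1]$ at each node.

**Algorithm 2 (NEST).** The parameters are $T,n,\beta,\gamma$. Start with the uniform policy $\pi^0$ and empty test sets. For $k=1,\dots,T$:

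- **Step 1: Sample Collection.** For each $h$, collect $2n$ step-$h$ transitions from separate episodes. In each episode, follow a uniformly chosen policy among $\pi^0,\dots,\pi^{k-1}$ up to $s_h$, then take a uniform action. Use half for training and half for validation. For $j=(h,i)$ and $\phi\in\Phi_i$, let $w_j^\phi,u_j^\phi$ be the weights and widths on the training half, and put
$$\widehat P_j^\phi g(x)=\sum_tw^\phi_{j,t}(x)\,g(y_h^t[i]).$$

- **Step 2: Feature Testing.** Let $f_{\phi,g}=\mathrm{Clip}_{[-1,2]}(\widehat P_j^\phi g)$. Let $\mathcal L_j(\phi,g)$ be the sum of $(f_{\phi,g}(x)-g(y[i]))^2$ over the validation transitions $(x,y)$ of step $h$. Keep
$$\mathcal V_j=\Big\{\phi\in\Phi_i:\ \mathcal L_j(\phi,g)\le\min_{\phi'\in\Phi_i}\mathcal L_j(\phi',g)+\gamma\ \text{ for all }g\in\mathcal G_j\Big\}.$$
If this set is empty, use $\Phi_i$.

- **Step 3: Optimistic Planning.** For each tuple $(\phi_1,\dots,\phi_N)$, define backwards in $j=(h,i)$
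$$g_j^\zeta(y)=\begin{cases}W_{j+1}(\zeta,y),&i<m,\\ \max_aW_{j+1}(\zeta,y,a),&i=m,\ h<H,\\ R(\zeta,y),&j=N,\end{cases}$$
$$W_j(\zeta)=\mathrm{Clip}_{[0,1]}\Big(\widehat P_j^{\phi_j}g_j^\zeta(x_h)+\beta u_j^{\phi_j}(x_h)\Big).$$
Choose a tuple in $\prod_j\mathcal V_j$ that maximizes $W_0=\max_aW_1(s_1,a)$. Let $\pi^k$ be its greedy policy.

- **Step 4: Policy Evaluation.** Play $\pi^k$ for $n$ episodes and record the average return $\widehat J_k$. For each episode and each node $j$, add the chosen tuple's function $g_j^{\zeta_j}$ to $\mathcal G_j$.

Finally, return the policy with the largest $\widehat J_k$.

**Theorem 5.2 (Informal).** *Under Assumption 5.1 and with suitable parameters, NEST returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after*
$$\tilde O\left(\frac{m^5H^6\tilde A\,d^{2L+3}\log^2(|\Phi|/\delta)}{\epsilon^2}\right)$$
*episodes.*

The formal statement is Theorem C.1. The bound of Ni et al. (2022) scales as $d^{2(L+1)^2}\tilde A^{2(L+1)}$ and needs a class for $\psi$. Theorem 5.2 removes that class, makes the exponent of $d$ linear in $L$, and is linear in $\tilde A$. Their result has smaller powers of $m$ and $H$, and it covers general-sum games.

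Theorem 4.1 needs no locality. With unknown features, the exponential dependence on $L$ cannot be removed.

**Proposition 5.3.** *Let $d\ge2$ and $\epsilon\le1/16$. There is a family satisfying Assumption 5.1, with $H=2$, $m=L$, $\tilde A=d$ and $|\Phi|\le d^L+1$, on which finding an $\epsilon$-optimal policy with probability $3/4$ requires a budget of at least $d^L/(512\epsilon^2)$ episodes.*

## 6 Concluding Remarks

Factored linear MDPs can be learned online at a cost governed by the sum of the factor dimensions, and unknown local features can be learned without modeling the next-state measures.

Our regret bounds differ by a factor $H^2$, and the exponent of $d$ for unknown features lies between $L$ and $2L+3$. Both algorithms take time exponential in $mH$. Polynomial time cannot be expected in general, since planning in a known factored MDP is already PSPACE-hard (Littman, 1997). It would be interesting to find subclasses in which product regression can be evaluated efficiently.

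## A Notations

| Symbol | Meaning |
|---|---|
| $z_h$, $x_h$, $\zeta_j$ | history, state-action pair, augmented state at node $j$ |
| $w(x)$, $u(x)$ | regression weights and width |
| $b_h$, $B_h$, $\bar B$ | bonus, running total, and $1\wedge B_H$ |
| $\mathbb E_\pi$, $\mathbb P_\pi$ | integration over a new trajectory of $\pi$, with all data held fixed |
| $\mathbf E_k$ | expectation over the data of iteration $k$, given earlier iterations |

## B Proofs for Section 4

**Proof Sketch.** The update of PROBE is an exact mirror ascent step in the true MDP for a perturbed return $R+\Xi^k$. Its error can be expressed through $\Xi^k$ under $\pi^*$ and $\pi^k$. Neither policy depends on the current batch. It therefore suffices to control $\Xi^k(\tau)$ for each fixed trajectory, and no uniform convergence is needed.

For iteration $k$, define
$$\xi_h(\tau)=Q_h(z_h,a_h)-P_h\big[V_{h+1}(z_h,a_h,\cdot)\big](x_h),$$
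$$\Xi^k=V_{H+1}-R+\sum_{h=1}^H\xi_h,\qquad \ell^k(\tau)=\sum_{h=1}^H\log\frac{\pi^{k+1}(a_h\mid z_h)}{\pi^k(a_h\mid z_h)}.$$

### B.1 Proof of Theorem 4.1

Let $X_k=\exp(-\eta\,\mathbb E_{\pi^*}\Xi^k)$ and $Y_k=\mathbb E_{\pi^k}e^{\eta\Xi^k}$. Lemma B.1 below gives
$$\eta\big(J^*-J(\pi^{k+1})\big)\le\mathbb E_{\pi^*}\ell^k+\log X_k+\log Y_k. \tag{6}$$
By Jensen's inequality, Fubini's theorem and Lemma B.2,
$$\mathbf E_kX_k\le1,\qquad\mathbf E_kY_k\le1+\mathbf E_k\mathbb E_{\pi^k}\bar B.$$
The inputs of group $h$ and the pair $x_h$ of a new trajectory of $\pi^k$ are i.i.d. Lemma D.1 therefore yields
$$\mathbf E_k\mathbb E_{\pi^k}\bar B\le\sum_{h,i}\mathbf E_k\mathbb E_{\pi^k}\big[1\wedge5Hu_{h,i}(x_h)^2\big]\le\frac{(5H+1)HD}{n+1}\le\frac{6H^2D}{n}.$$

Let $T=\lfloor K/(Hn)\rfloor$. The products $\prod_{k\le T}X_k$ and $\prod_{k\le T}Y_k$ have means at most $1$ and $e^{6H^2DT/n}$. By Markov's inequality, with probability at least $1-\delta$,
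$$\sum_{k\le T}(\log X_k+\log Y_k)\le\frac{6H^2DT}{n}+2\log\frac2\delta.$$
By Jensen's inequality, this bound also holds in expectation. Since $\pi^1$ is uniform, $\sum_{k\le T}\ell^k\le H\log A$ on every trajectory. Summing (6) gives
$$\sum_{k\le T}\big(J^*-J(\pi^{k+1})\big)\le6\Lambda+\frac{36H^2DT}{n}.$$

Only $\pi^1,\dots,\pi^{T+1}$ are played, each at most $Hn$ times. Also $J^*-J(\pi^1)\le1\le\Lambda$. Hence
$$\mathrm{Reg}(K)\le7Hn\Lambda+\frac{36H^2DK}{n}\le32\sqrt{H^3DK\Lambda}+7H\Lambda.$$
If $\Lambda\le K$, the last term is at most $7\sqrt{H^3DK\Lambda}$. If $\Lambda>K$, the theorem follows from $\mathrm{Reg}(K)\le K$. ∎

**Lemma B.1 (One iteration).** *Inequality (6) holds for every realization of the data.*

*Proof.* The update gives $\ell^k=\eta\sum_h(Q_h(z_h,a_h)-V_h(z_h))$. For any policy $\pi$, we have $\mathbb E_\pi Q_h=\mathbb E_\pi[\xi_h+V_{h+1}]$. Telescoping yields
$$\mathbb E_\pi\ell^k=\eta\big(J(\pi)+\mathbb E_\pi\Xi^k-V_1(s_1)\big).$$
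Subtracting this identity for $\pi^{k+1}$ from the one for $\pi^*$ gives
$$\eta\big(J^*-J(\pi^{k+1})\big)=\mathbb E_{\pi^*}\ell^k-\eta\,\mathbb E_{\pi^*}\Xi^k+\mathbb E_{\pi^{k+1}}\big[\eta\Xi^k-\ell^k\big].$$
By Jensen's inequality, the last term is at most $\log\mathbb E_{\pi^{k+1}}e^{\eta\Xi^k-\ell^k}$. This equals $\log Y_k$, because $e^{-\ell^k}$ is the density of $\mathbb P_{\pi^k}$ with respect to $\mathbb P_{\pi^{k+1}}$. ∎

**Lemma B.2 (Optimism along a fixed trajectory).** *Fix $\tau$. Condition on the earlier iterations and on all inputs $x_h^t$ of iteration $k$, and let $\mathbf E$ integrate the remaining randomness. Then*
$$\mathbf E\,e^{-\eta\Xi^k(\tau)}\le1,\qquad\mathbf E\,e^{\eta\Xi^k(\tau)}\le1+\bar B(\tau).$$

*Proof.* The conditioning fixes all weights and bonuses. Let $\mathcal F_{h+1}$ be generated by the next states in groups $h+1,\dots,H$. The function $V_{h+1}$ and the errors $\xi_{h+1},\dots,\xi_H$ are $\mathcal F_{h+1}$-measurable. The next states in group $h$ are independent of $\mathcal F_{h+1}$. By (4) and (5), $|V_h|\le M_h\le3$ for all $h$.

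If $B_h>1$, every continuation also exceeds the budget. Then $V_{h+1}(z_h,a_h,\cdot)\equiv2$ and $\xi_h=0$.

Suppose $B_h\le1$ and write $b=b_h(x_h)$. Then $U:=\sum_iu_{h,i}(x_h)^2=b/(5H)\le1/5$. Let $G$ be the estimate in (4) before clipping, and let $\mu=P_h[V_{h+1}(z_h,a_h,\cdot)](x_h)$. By Lemma B.3, given $\mathcal F_{h+1}$, the variable $G$ has mean $\mu$ and variance
$$\sigma^2\le9(e^U-1)\le10U=2b/H.$$
Since $|\mu|\le M_h-1/H$, we have $|\xi_h|\le|G-\mu|$ and
$$|Q_h-G|\le\big(|G-\mu|-1/H\big)^+\le\tfrac H4(G-\mu)^2.$$
It follows that $|\mathbf E[\xi_h\mid\mathcal F_{h+1}]|\le b/2$ and $\mathbf E[\xi_h^2\mid\mathcal F_{h+1}]\le2b$. Moreover $|\eta\xi_h|\le1$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
$$\mathbf E\big[e^{\pm\eta\xi_h}\mid\mathcal F_{h+1}\big]\le1+\tfrac12\eta b+2\eta^2b\le e^{\eta b}.$$

Integrating out groups $1,2,\dots,H$ in this order gives
$$\mathbf E\,e^{\pm\eta\sum_h\xi_h}\le\exp\Big(\eta\sum_{h:B_h\le1}b_h(x_h)\Big)\le e^{\eta\bar B}.$$
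Finally, $V_{H+1}-R$ is fixed by the conditioning and lies in $[\bar B,2\bar B]$. Thus $\mathbf Ee^{-\eta\Xi^k}\le1$, and $\mathbf Ee^{\eta\Xi^k}\le e^{\bar B/2}\le1+\bar B$. ∎

**Lemma B.3 (Product regression).** *Fix $h$, the inputs of group $h$, a function $g$ with $|g|\le c$, and a query $x$ at which every $u_i=u_{h,i}(x)$ is finite. Then*
$$\mathbf E\,\widehat P_hg(x)=P_hg(x),\qquad\mathrm{Var}\big(\widehat P_hg(x)\big)\le c^2\Big(\prod_{i=1}^m(1+u_i^2)-1\Big).$$

*Proof.* We drop $h$ and use induction on the number of coordinates. With no coordinates, $g$ is a constant and the claim is trivial.

For $y\in\mathcal S_1$, let $f(y)$ be the estimator (3) over coordinates $2,\dots,m$, applied to $g(y,\cdot)$. Put $p=\prod_{i\ge2}(1+u_i^2)$. By induction, $f(y)$ is unbiased for the integral of $g(y,\cdot)$ over these coordinates, and $\mathrm{Var}f(y)\le c^2(p-1)$. In particular $\mathbf Ef(y)^2\le c^2p$.

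Now $\widehat Pg(x)=\sum_tw_{1,t}f(y^t[1])$. The variables $y^t[1]$ are independent of each other and of the bounded random function $f$. Given $f$, this sum has mean $P_1f(x)$ by (2), which proves unbiasedness.

Its conditional variance is at most $\sum_tw_{1,t}^2P_1[f^2](x^t)$, whose expectation is at most $u_1^2c^2p$. By Jensen's inequality, the conditional mean has variance at most $\int\mathrm{Var}f(y)\,P_1(dy\mid x)\le c^2(p-1)$. The two bounds add up to $c^2((1+u_1^2)p-1)$. ∎

### B.2 Proof of Theorem 4.2

We embed a family of linear bandits on the hypercube and use Assouad's argument. Write $d=d_i$, $r=\lfloor(d-2)/q\rfloor$ and $C=mr$. Since $qr\ge\max(q,d-1-q)\ge d/3$, we have $D/3\le qC\le D$. Identify the actions with $\{\pm1\}^q$, making any extra actions duplicates. Let $\alpha=\frac18\sqrt{C/K}$, so that $q\alpha\le1/4$.

The first $H-2$ transitions are trivial. At step $H-1$, coordinate $1$ draws a uniform context $c=(i,l)\in[m]\times[r]$, and the other coordinates stay constant. At step $H$, coordinate $i$ outputs a bit with mean $\frac12+\alpha\langle a,\theta_c\rangle$, where $\theta_c\in\{\pm1\}^q$ is unknown. The other coordinates output $0$. The return is $1$ if some coordinate outputs $1$, and $0$ otherwise.

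At step $H$, the kernel of coordinate $i'$ is linear in
$$\big(\mathbf 1\{i'\ne i\},\ \mathbf 1\{i'=i\},\ \mathbf 1\{i'=i\}\,e_l\otimes a\big),$$
which has dimension $2+rq\le d$. All earlier kernels have rank one.

Each coordinate of $a$ that differs from $\theta_c$ costs $2\alpha$. Fix $c$ and $p\in[q]$, and compare two instances that differ only in $\theta_c[p]$. Context $c$ occurs $K/C$ times in expectation. The two Bernoulli means differ by $2\alpha$ and lie in $[1/4,3/4]$. Hence the KL divergence between the interaction laws is at most $(K/C)\cdot64\alpha^2/3=1/3$, and their total variation distance is at most $1/2$.

Let $S\in[0,K/C]$ be the sum over episodes of the probability, under that episode's policy, of seeing $c$ and playing $a[p]=-1$. The pair $(c,p)$ contributes $2\alpha S$ to the regret in one instance and $2\alpha(K/C-S)$ in the other. The average of the two expectations is at least $\alpha K/(2C)$.

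Summing over $(c,p)$ and averaging over $\theta$, the expected regret is at least
$$\frac{q\alpha K}{2}=\frac{q\sqrt{CK}}{16}\ge\frac{\sqrt{qDK}}{28}.\qquad∎$$

## C Proofs for Section 5

**Theorem C.1.** *Let Assumption 5.1 hold and $\epsilon,\delta\in(0,1)$. Set*
$$T=\big\lceil2Nd^L\log_2(2d^Ln)\big\rceil+1,\qquad\iota=\Big\lceil\log_2\frac{10N\tilde A|\Phi|T^2n^2}{\delta}\Big\rceil,\qquad\beta=\sqrt{N\iota},\qquad\gamma=16d\iota^2,$$
*where $n$ is the smallest positive integer for which*
$$\kappa:=\iota\sqrt{\tilde ATN^3d^3/n}\le\epsilon/44.$$
*Then NEST uses $T(2H+1)n$ episodes and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

Here $T=\tilde O(Nd^L)$ and $n=\tilde O(\tilde AN^4d^{L+3}\log^2(|\Phi|/\delta)/\epsilon^2)$, which gives Theorem 5.2. Note that $\iota\ge4$.

### C.1 Proof of Theorem C.1

**A quiet iteration.** For the analysis only, we run the procedure of Lemma D.2 on two sequences at each node $j=(h,i)$.

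- The *test list* receives $P_jg$ whenever $g$ is added to $\mathcal G_j$. We use the supremum norm. These functions lie in the span of the coordinates of $\phi_j^*$, so the dimension is at most $d$.
- The *state list* receives, in iteration $k$, the law $\nu_j^k$ of $s_h[Z_i]$ under $\pi^k$. We use the total variation norm $|\nu|(\cdot)$ of the whole space. For $h\ge2$, this law is a mixture of the measures $\bigotimes_{l\in Z_i}P_{h-1,l}(\cdot\mid x)$. It therefore lies in a fixed space of dimension at most $d^L$, even for history-dependent policies. For $h=1$ it is a fixed point mass.

There are at most $2Nd^L\log_2(2d^Ln)<T$ swaps in total. Hence some iteration has no swap. We call such an iteration *quiet*.

**Concentration events.** Fix any iteration $k$ and condition on the earlier ones. Let $\rho_h$ be the law of the step-$h$ inputs in Step 1. At node $j$, decompose $\widehat P_j^\phi g-P_jg=\xi_{\phi,g}+e_{\phi,g}$ into noise and bias:
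$$\xi_{\phi,g}(x)=\sum_tw^\phi_{j,t}(x)\big(g(y_h^t[i])-P_jg(x_h^t)\big),\qquad e_{\phi,g}(x)=\sum_tw^\phi_{j,t}(x)P_jg(x_h^t)-P_jg(x).$$
Given the training inputs, Hoeffding's inequality shows that for fixed $\phi,g,x$ and $\lambda>0$,
$$\Pr\big(|\xi_{\phi,g}(x)|>\lambda u_j^\phi(x)\big)\le2e^{-2\lambda^2}. \tag{7}$$

Let $\Gamma_{\phi,g}=\mathbb E_{\rho_h}(f_{\phi,g}-P_jg)^2$. Let $S_{\phi,g}$ be $\mathcal L_j(\phi,g)$ minus the validation loss of $P_jg$. Let $\mathcal B$ be the set of trajectories on which, for some tuple of features from the classes and some node $j$,
$$\big|\xi_{\phi_j,g}(x_h)\big|>\beta u_j^{\phi_j}(x_h)\quad\text{with }g=g_j^{\zeta_j}.$$
Consider the following events, where $j$, $\phi\in\Phi_i$ and $g\in\mathcal G_j$ range over all choices at the start of the iteration.

- **(E1)** $\mathbb E_{\rho_h}[1\wedge(u_j^\phi)^2]\le4d\iota/n$.
- **(E2)** $\rho_h\big(|\xi_{\phi,g}|>\sqrt\iota\,u_j^\phi\big)\le1/n$.
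- **(E3)** $|S_{\phi,g}-n\Gamma_{\phi,g}|\le n\Gamma_{\phi,g}/2+16\iota$.
- **(E4)** $\mathbb P_\pi(\mathcal B)\le1/n$ for every policy $\pi$.
- **(E5)** $|\widehat J_k-J(\pi^k)|\le\sqrt{\iota/n}$. Moreover, the test list at $j$ has a swap in this iteration if, with $\mathbb P_{\pi^k}$-probability above $\iota/n$, the list held at the start of the iteration fails to cover $P_jg_j^{\zeta_j}$.

Each instance of (E1) fails with probability at most $2^{-\iota}$, by Lemma D.1. Each instance of (E2) fails with probability at most $2ne^{-2\iota}$, by (7), Fubini's theorem and Markov's inequality.

For (E3), condition on the training half. Then $S_{\phi,g}$ is a sum of $n$ i.i.d. terms $(f_{\phi,g}-P_jg)(f_{\phi,g}+P_jg-2g)$. Each has mean $\Gamma=\Gamma_{\phi,g}$, has variance at most $9\Gamma$, and is within $10$ of its mean. By Bernstein's inequality, the deviation is at most
$$\sqrt{18n\Gamma\iota}+20\iota/3\le n\Gamma/2+16\iota,$$
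except with probability $2e^{-\iota}$.

For (E4), fix a trajectory and a tuple. Given the training inputs, $g_j^{\zeta_j}$ depends only on the outputs at nodes after $j$. These are independent of the outputs at $j$, so (7) applies. A fixed trajectory thus lies in $\mathcal B$ with probability at most $2N|\Phi|^Ne^{-2N\iota}$. Every policy satisfies $\mathbb P_\pi\le A^H\mathbb P_{\pi^0}$, and $A^H|\Phi|^N\le(\tilde A|\Phi|)^N\le e^{N\iota}$. By Fubini's theorem and Markov's inequality, (E4) fails with probability at most $2nNe^{-N\iota}$.

For (E5), the episodes in Step 4 are i.i.d. given the preceding steps. The failure probability is at most $2e^{-2\iota}+Ne^{-\iota}$.

Since $|\mathcal G_j|\le Tn$, the total failure probability over all iterations is at most $10N|\Phi|T^2n^22^{-\iota}\le\delta$. From now on, assume all these events hold and let $k$ be quiet.

**The version space.** By (E1) and (E2),
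$$\mathbb E_{\rho_h}[4\wedge\xi_{\phi,g}^2]\le\iota\,\mathbb E_{\rho_h}[1\wedge(u_j^\phi)^2]+4/n\le5d\iota^2/n. \tag{8}$$
For $\phi=\phi_j^*$, the bias vanishes wherever the width is finite, by (2). Where the width is infinite, $(f_{\phi,g}-P_jg)^2\le1=1\wedge(u_j^\phi)^2$. The same calculation therefore gives $\Gamma_{\phi_j^*,g}\le5d\iota^2/n$.

By (E3), $S_{\phi_j^*,g}\le7.5d\iota^2+16\iota$, and $S_{\phi,g}\ge n\Gamma_{\phi,g}/2-16\iota$ for every $\phi$. Since $7.5d\iota^2+32\iota\le\gamma$, we conclude that $\phi_j^*\in\mathcal V_j$. We also conclude that $\Gamma_{\phi,g}\le4\gamma/n$ for every $\phi\in\mathcal V_j$ and $g\in\mathcal G_j$.

Because $P_jg\in[0,1]$ and we clip to $[-1,2]$,
$$1\wedge|e_{\phi,g}|\le|f_{\phi,g}-P_jg|+1\wedge|\xi_{\phi,g}|.$$
Together with (8), this gives
$$\big\|1\wedge|e_{\phi,g}|\big\|_{L_2(\rho_h)}\le11\iota\sqrt{d/n}\qquad(\phi\in\mathcal V_j,\ g\in\mathcal G_j). \tag{9}$$

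**Almost optimism.** For any tuple, let $\Delta_j=W_j(\zeta_j)-P_jg_j^{\zeta_j}(x_h)\in[-1,1]$. Given $\zeta_j$, the next coordinate has law $P_j(\cdot\mid x_h)$. Telescoping over the nodes gives
$$W_0-J(\pi)\ge\sum_j\mathbb E_\pi\Delta_j\quad\text{for every }\pi, \tag{10}$$
with equality for the tuple's greedy policy.

For the true tuple, $\Delta_j\ge0$ outside $\mathcal B$. Indeed, either the width is infinite and $W_j=1$, or the bias vanishes and the bonus dominates the noise. By (10) and (E4), the true tuple has $W_0\ge J^*-N/n$. It lies in the version space, so the chosen tuple satisfies the same inequality. For the chosen tuple, therefore,
$$J^*-J(\pi^k)\le N/n+\sum_j\mathbb E_{\pi^k}\Delta_j. \tag{11}$$

**Bounding the residuals.** Fix $j$. Write $\phi$ for the chosen feature and $u=u_j^\phi$. Let $P_jg_1,\dots,P_jg_r$, with $r\le d$, be the test list. Define
$$F(x)=1\wedge\Big(2\beta u(x)+2\sum_{l\le r}|e_{\phi,g_l}(x)|+\frac2{\sqrt n}\Big).$$
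Suppose that $\tau\notin\mathcal B$ and that the list covers $P_jg$, where $g=g_j^{\zeta_j}$. We claim that $\Delta_j\le F(x_h)$.

If $u(x_h)>1$, then $F(x_h)=1$ and the claim holds. Otherwise $\Delta_j\le|e_{\phi,g}(x_h)|+2\beta u(x_h)$. The bias is linear in $P_jg$. The part of $P_jg$ spanned by the list contributes at most $2\sum_l|e_{\phi,g_l}(x_h)|$. The remainder has supremum norm at most $1/n$, so it contributes at most $(\|w_j^\phi(x_h)\|_1+1)/n\le2/\sqrt n$. This proves the claim.

Since $k$ is quiet, (E4) and (E5) now give
$$\mathbb E_{\pi^k}\Delta_j\le\mathbb E_{\pi^k}F(x_h)+(1+\iota)/n. \tag{12}$$
By (E1) and (9),
$$\|F\|_{L_2(\rho_h)}\le4\iota\sqrt{Nd/n}+22d\iota\sqrt{d/n}+2/\sqrt n\le28\iota\sqrt{Nd^3/n}.$$

The function $F$ depends only on $(s[Z_i],a[i])$. Replacing the action by a uniform one costs at most a factor $\tilde A$ in the mean of $F^2$. Since $k$ is quiet, $\nu_j^k$ is at most $2\sum_{k'<k}\nu_j^{k'}$ plus a measure of mass at most $1/n$. Hence
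$$\mathbb E_{\pi^k}F(x_h)\le\sqrt{\tilde A\big(2T\|F\|_{L_2(\rho_h)}^2+1/n\big)}\le40\iota\sqrt{\tilde ATNd^3/n}=\frac{40\kappa}{N}.$$

Substituting into (11) and (12) gives
$$J^*-J(\pi^k)\le40\kappa+N(\iota+2)/n\le42\kappa.$$
By (E5), selecting the largest empirical return loses at most a further $2\sqrt{\iota/n}\le2\kappa$. The returned policy is therefore within $44\kappa\le\epsilon$ of optimal. ∎

### C.2 Proof of Proposition 5.3

Let $\mathcal A=[d]^L$ and $M=d^L$. At step 1, set $s_2[i]=a_1[i]$, which is linear in the feature $e_{a[i]}$. At step 2, coordinate $1$ outputs a bit with mean $\frac12+4\epsilon\mathbf 1\{s_2=s^\circ\}$, for an unknown $s^\circ\in[d]^L$. This bit is the return, and the other coordinates are constant.

The features needed are $e_{a[i]}$ and the $M$ maps $(\mathbf 1\{s=s^\circ\},\mathbf 1\{s\ne s^\circ\})$, padded with zeros. An $\epsilon$-optimal policy plays $a_1=s^\circ$ with probability at least $3/4$, so it identifies $s^\circ$.

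We finish with the argument of Auer et al. (2002). Compare each instance with the one in which all bits are fair. Each visit to $s^\circ$ contributes at most $64\epsilon^2$ to the KL divergence. By Pinsker's and Jensen's inequalities, the identification probability after $K$ episodes, averaged over $s^\circ$, is at most $1/M+\sqrt{32K\epsilon^2/M}$. Since $M\ge2$, reaching $3/4$ requires $K\ge M/(512\epsilon^2)$. ∎

## D Auxiliary Lemmas

The first lemma is a standard leave-one-out calculation; see, for example, Forster and Warmuth (2002).

**Lemma D.1 (Width at a new point).** *Let $x^1,\dots,x^n,x$ be i.i.d., and let $u$ be the width of a $d$-dimensional feature map. For every $c>0$,*
$$\mathbb E[1\wedge c\,u(x)^2]\le\frac{(c+1)d}{n+1}.$$
*Moreover, for every integer $\iota\ge1$, with probability at least $1-2^{-\iota}$ over $x^1,\dots,x^n$, we have $\mathbb E_x[1\wedge u(x)^2]\le4d\iota/n$.*

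*Proof.* Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $\phi(x^1),\dots,\phi(x^n),\phi(x)$. The vectors in its kernel with last entry $-1$ are exactly the vectors $(w,-1)$ with $\sum_tw_t\phi(x^t)=\phi(x)$. Hence
$$1-\Pi_{n+1,n+1}=\max\{v_{n+1}^2:\ \Pi v=0,\ \|v\|\le1\}=\frac1{1+u(x)^2},$$
including when $u(x)=\infty$. It follows that $1\wedge c\,u(x)^2\le(c+1)\Pi_{n+1,n+1}$. The diagonal entries of $\Pi$ are identically distributed and sum to at most $d$. This proves the first claim.

The second claim is trivial if $n<\iota$. Otherwise, take $\iota$ disjoint blocks of $\lfloor n/\iota\rfloor$ inputs. By the first claim and Markov's inequality, the width computed from each block satisfies the bound with probability at least $1/2$, independently across blocks. Adding inputs can only decrease the width, so one successful block suffices. ∎

Say that a list of vectors in a normed space *covers* $v$ if $v$ is within distance $1/n$ of a linear combination of the list with coefficients in $[-2,2]$.

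**Lemma D.2 (Online spanner).** *Suppose vectors arrive one at a time from the unit ball of a normed space of dimension at most $r$. One can maintain a list of at most $r$ distinct past arrivals, changed only by swaps, with two properties:*

1. *Every arrival not covered by the current list triggers a swap.*
2. *There are at most $r\log_2(2rn)$ swaps in total.*

*Proof.* Choose a basis in the unit ball with the largest absolute determinant, and normalize this determinant to $1$. Scale the basis by $1/(2rn)$ to obtain the initial working basis.

When $v$ arrives, expand it in the working basis. If some coefficient exceeds $2$ in absolute value, swap $v$ for the corresponding basis vector. The list consists of the working vectors that came from the sequence.

If there is no swap, the remaining initial vectors contribute norm at most $2r/(2rn)=1/n$, so $v$ is covered. Each swap more than doubles the absolute determinant, which starts at no less than $(2rn)^{-r}$ and never exceeds $1$. ∎
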